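# A Resolution Limit for Graphical Models Based on Low-Dimensional Marginals, With Application to the Additive Precision Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Additive methods for nonparametric and functional graphical models see a distribution only through its bivariate marginals. We determine how accurately these marginals must be known to recover the conditional independence graph of a pairwise model on $p$ vertices with bounded degree, bounded potentials, and edge strengths bounded below. For the analogous Gaussian class, the required accuracy does not depend on $p$. We show that in general it has exact order $p^{-1/2}$, provided the fixed bounds of the class admit degree eight and a wide enough range of interaction strengths. Above this limit, marginals with error $\epsilon\le 1$ leave order $p\epsilon^2$ edges undetermined in the worst case. The lower bounds hold already for Ising models without external field. The exponent $1/2$ is unchanged for marginals of any fixed order $r$, in a class whose bounds depend on $r$. A second construction, of degree eleven, gives models with different graphs whose additive correlation and precision operators are sparse, well conditioned, and within $O(p^{-1/2})$ in operator norm. It also shows that, when each pair of vertices is sampled separately, every procedure needs at least order $p^{1/2}$ observations per pair in the worst case.

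**KEYWORDS:** Additive conditional independence; Additive correlation operator; Functional data; Inverse Ising problem; Markov random field; Minimax lower bound

## 1. Introduction

Networks are now routinely estimated from non-Gaussian observations, such as the curves recorded in different regions of a brain. Conditional independence is hard to assess for such data, because it involves all vertices at once. Li, Chun, and Zhao (2014) and Li and Solea (2018) therefore built graphs from additive conditional independence. This relation is encoded by the inverse of a matrix of correlation operators, and each operator involves only two vertices. Lee et al. (2023) developed the approach for large networks.

The simplicity of these methods raises the question of how much they give up. It is known that the zeros of the inverse need not be the missing edges of the conditional independence graph (Loh and Wainwright 2013; Tao, Li, and Xue 2021). But inversion is only one use of the correlation operators. A model with pairwise interactions is determined by its bivariate marginals (Henderson 1974; Csiszár 1975), so a better use of the same operators might recover the graph in a large network.

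More specifically, consider two Gaussian laws whose precision matrices have entries bounded by $B$ and graphs of degree at most $d$. The identity $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$ gives

$$
\max_{i,j}|\Theta_{ij}-\Theta'_{ij}|\le (d+1)^2B^2\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|. \tag{1}
$$

The number $p$ of vertices does not appear. This is why uniformly accurate covariances, available from order $\log p$ observations, reveal a sparse Gaussian graph (Cai, Liu, and Luo 2011). We ask whether (1) has a nonparametric counterpart.

Several results point toward a positive answer. On finite state spaces, order $\log p$ joint observations suffice to learn a pairwise model of bounded degree (Bresler, Mossel, and Sly 2013; Klivans and Meka 2017). For weak interactions, the expectations of the interaction terms determine their coefficients with a constant free of $p$ (Haah, Kothari, and Tang 2022). Cocco and Monasson (2012) argued that the inverse problem is often well conditioned even under long-range correlation. A separation bound free of $p$ also appears to underlie the projection decoder of Santhanam and Wainwright (2012).

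The negative results we know are of two other kinds. Fitting a model to its moments can be computationally hard (Bresler, Gamarnik, and Shah 2014; Montanari 2015). Closest to our work, Bento and Montanari (2011) showed that many indirect paths can imitate an edge in all marginals of bounded order. Their example has vertices of degree $p-2$, so it lies outside the setting of (1).

We show that (1) has no counterpart free of $p$, even at bounded degree, and we find what replaces it. For classes with sufficiently wide fixed bounds, the necessary and sufficient accuracy has order $p^{-1/2}$. Passing to marginals of any fixed order $r$ does not change the exponent, once the degree may reach $\max(8,2r+2)$ and the minimal edge strength is a small enough constant. Nor does it help to assume that the additive precision operator is sparse and well conditioned, or to control its error in operator norm. Sufficiency follows from a familiar convexity argument. The lower bounds are the main contribution.

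Section 2 defines the model and its resolution, and Section 3 gives the upper bound. Section 4 constructs the matching lower bound. Section 5 treats the additive precision operator and separately observed pairs, and Section 6 discusses the scope of the results. Constructions and lemmas are in the main text, and all proofs are in the Supplementary Materials below.

## 2. Pairwise Models and Their Marginals

### 2.1. The Model

For $i=1,\dots,p$, let $\pi_i$ be a probability measure on a standard Borel space $\mathcal H_i$. For functional data, $\mathcal H_i$ is a separable Hilbert space and $\pi_i$ might be Wiener measure. Write $\pi_A=\prod_{i\in A}\pi_i$, and write $\pi$ for the full product. A function of one or two arguments is *centered* if it integrates to zero in each argument. We consider laws of $X=(X^1,\dots,X^p)$ of the form

$$
dP\propto\exp\Big\{\sum_i\psi_i(x^i)+\sum_{\{i,j\}\in \mathrm E}\psi_{ij}(x^i,x^j)\Big\}\,d\pi , \tag{2}
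$$

with centered potentials. Norms of functions are $L_2(\pi)$ norms unless marked otherwise.

**Definition 1.** The class $\mathcal P_p(d,\alpha,B)$ consists of the laws (2) for which $\mathrm E$ has degree at most $d$, all potentials are bounded in absolute value by $B$, and $\|\psi_{ij}\|\ge\alpha>0$ for $\{i,j\}\in\mathrm E$.

The density is positive and its centered decomposition is unique. Hence $\mathrm E=\mathrm E(P)$ is the conditional independence graph of $P$. The following assumption is used only for lower bounds.

**Assumption 1.** Each $\pi_i$ is nonatomic.

### 2.2. Resolution

Let $f_A^P$ be the density of $(X^i)_{i\in A}$ with respect to $\pi_A$. For $r\ge2$, put

$$
\Delta_r(P,Q)=\max_{|A|\le r}\|f_A^P-f_A^Q\|.
$$

**Definition 2.** The *resolution of order $r$* of $\mathcal P_p(d,\alpha,B)$ is

$$
\rho_r(p)=\inf\{\Delta_r(P,Q):\ \mathrm E(P)\ne\mathrm E(Q)\}.
$$

Its *minimax edge error at accuracy $\epsilon$* is

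$$
\mathrm{err}_r(p,\epsilon)=\inf_{\hat{\mathrm E}}\ \sup_{P,\hat f}\ |\hat{\mathrm E}(\hat f)\,\triangle\,\mathrm E(P)|.
$$

Here $P$ and $Q$ range over the class, and $\hat f=(\hat f_A)_{|A|\le r}$ ranges over families with $\max_A\|\hat f_A-f_A^P\|\le\epsilon$. The rule $\hat{\mathrm E}$ is arbitrary, with no limit on computation.

Throughout, $c$ and $C$ are positive constants that may depend on fixed parameters such as $d,\alpha,B,r$. They never depend on the size of the network, on $\epsilon$, or on the sample size.

### 2.3. The Additive Operators

Suppose that $X^i$ has law $\pi_i$, and let $L_2^0(\pi_i)$ be the space of centered square-integrable functions. The additive correlation operator $\mathbf C=\{\mathbf C_{ij}\}$ acts on $\bigoplus_iL_2^0(\pi_i)$ and is defined by

$$
\langle \phi,\mathbf C_{ij}\phi'\rangle=\operatorname{cov}\{\phi(X^i),\phi'(X^j)\}.
$$

Its inverse, when it exists, is the additive precision operator $\boldsymbol\Theta$. For $i\ne j$, the kernel of $\mathbf C_{ij}$ is $f_{ij}-1$, so $\mathbf C$ carries exactly the bivariate marginals.

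Li and Solea (2018) define these operators on reproducing kernel Hilbert spaces, with covariance operators $\Sigma_{ij}$. When those spaces are dense in $L_2(\pi_i)$ modulo constants, the isometries $\Sigma_{ii}^{1/2}\phi\mapsto\phi-E\phi(X^i)$ identify their operators with ours.

## 3. Recovery From Bivariate Marginals

The upper bound rests on strong convexity of the log partition function. This argument is known for finite systems (see Anshu et al. 2021). We need it for arbitrary state spaces.

**Lemma 1.** Let $\mathrm G$ be a graph of degree at most $D$. Let $P$ have the form (2), with $\mathrm E\subseteq\mathrm G$ and potentials bounded by $B$. If $g=\sum_ig_i+\sum_{\{i,j\}\in\mathrm G}g_{ij}$ has centered square-integrable terms, then

$$
\operatorname{var}_P(g)\ge c(D,B)\Big(\sum_i\|g_i\|^2+\sum_{\{i,j\}\in \mathrm G}\|g_{ij}\|^2\Big).
$$

**Theorem 1.** For all $P,Q\in\mathcal P_p(d,\alpha,B)$,

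$$
|\mathrm E(P)\,\triangle\,\mathrm E(Q)|\le Cp\,\Delta_2(P,Q)^2 .
$$

Consequently, $\rho_r(p)\ge cp^{-1/2}$ and $\mathrm{err}_r(p,\epsilon)\le Cp\epsilon^2$ for every $r\ge2$.

The factor $p$ comes from adding errors over the whole network, which seems wasteful when only one edge is in question. We next show that it cannot be removed.

## 4. Edges That Marginals Cannot Resolve

A *spin* is a variable with values $\pm1$, and a *character* is a product of spins. Under Assumption 1, each $X^i$ can carry finitely many spins that are independent and fair under $\pi_i$. It therefore suffices to construct densities that are functions of spins. By Parseval's identity, $\|f_A^P-f_A^Q\|^2$ is then the sum of $(E_P\chi-E_Q\chi)^2$ over the characters $\chi$ carried by $A$.

For $|t|<1$, the factor $1+t\chi$ is proportional to $\exp(\chi\operatorname{artanh}t)$. We also use the Griffiths inequalities (Friedli and Velenik 2017, Chap. 3). They state that, under a density proportional to $\exp(\sum_\chi J_\chi\chi)$ with all $J_\chi\ge0$, the expectation of every character is nonnegative and nondecreasing in each $J_\chi$.

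The construction has three steps. We first attach large magnetized grids to two spins $y$ and $y'$. We then find an interaction among the grids that imitates the edge $\{y,y'\}$ exactly in all marginals of order $r$. Finally, we produce this interaction by changing order $p$ couplings very slightly.

### 4.1. Magnetized Grids

Let $\Lambda=\{-2L,\dots,2L\}^2$ and $\Lambda^\circ=\{-L,\dots,L\}^2$, and let $o$ be the origin. Let $\mu$ be the Ising law on $\Lambda$ with free boundary, proportional to $\exp(\beta_0\sum_{v\sim v'}z_vz_{v'})$. Here $\beta_0\ge3$ is a sufficiently large absolute constant.

**Lemma 2.** There is an $m\in(0,1]$, and for each $L$ an odd function $s(z)$ with values $\pm1$, such that for $v,v'\in\Lambda^\circ$,

$$
E_\mu (z_vs)\ge m-Ce^{-L},\qquad m^2-Ce^{-L}\le E_\mu (z_vz_{v'})\le m^2+Ce^{-c|v-v'|}.
$$

We call $s$ the *phase* of the grid. The use of a phase as a single large spin is familiar from hardness reductions (Sly 2010). From now on, $L$ is sufficiently large.

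### 4.2. Imitating an Edge

Fix $r\ge2$ and put $q=2r+1$. Take a fair spin $y$. Given $y$, take $q$ independent grids $z^1,\dots,z^q$, each with law $(1+yz_o/2)\mu(dz)$. Take an independent copy $y',z^{q+1},\dots,z^{2q}$ of this system, and call the joint law $\nu$. The phase $s_a$ of a grid attached to $y$ satisfies

$$
E_\nu(s_a\mid y)=m_1y,\qquad m_1=E_\mu(z_os)/2\in[m/4,1/2].
$$

Let $\operatorname{Maj}$ be the multilinear polynomial that agrees with the majority function on $\{\pm1\}^q$. Define

$$
F=\operatorname{Maj}(s_1/m_1,\dots,s_q/m_1),\qquad F'=\operatorname{Maj}(s_{q+1}/m_1,\dots,s_{2q}/m_1).
$$

With $\theta=(m/4)^{2q}/2$, put

$$
P_0=(1+\theta yy')\nu,\qquad Q_*=(1+\theta FF')\nu .
$$

**Lemma 3.** We have $|\theta FF'|\le1/2$. The measures $P_0$ and $Q_*$ are probability laws, and they induce the same joint law on $y$, $y'$ and any $r$ of the grids.

The law $P_0$ has the edge $\{y,y'\}$ and $Q_*$ does not. However, $Q_*$ is not a pairwise model. The next device repairs this.

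### 4.3. Sensors

A *sensor* has $K$ input spins $w_1,\dots,w_K$ and $K$ *clusters* of new spins, $b_k=(b_{kl})_{l\ne k}$. Write $\bar b_k=\prod_{l\ne k}b_{kl}$. Attaching the sensor multiplies the density by

$$
\omega=\prod_k(1+\lambda w_k\bar b_k)\prod_{k<l}(1+t_{kl}b_{kl}b_{lk}), \tag{3}
$$

where $|\lambda|,|t_{kl}|<1$. We call $\{k,l\}$ a *link* of strength $t_{kl}$. This is a soft version of the parity constraints of Tseitin (1968). It masks a product from an observer of a few variables, in the spirit of Ishai, Sahai, and Wagner (2003).

**Lemma 4.** For $R\subsetneq\{1,\dots,K\}$, let $\omega_R$ be the product of the factors in (3) whose indices all lie in $R$. The average of $\omega$ over the clusters outside $R$ is $\omega_R(1+\tau_R\chi_R)$, where

$$
\tau_R=\lambda^{K-|R|}\prod_{\{k,l\}\not\subseteq R}t_{kl},\qquad \chi_R=\prod_{l\notin R}\Big(w_l\prod_{k\in R}b_{kl}\Big).
$$

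In particular, the sensor acts on its inputs by the factor $1+\tau\chi$, where $\tau=\tau_\emptyset$ and $\chi=\prod_kw_k$. Given the inputs, the clusters in $R$ have density

$$
\omega_R\,(1+\tau_R\chi_R)/(1+\tau\chi). \tag{4}
$$

Suppose that two disjoint links have strength of order $p^{-1/2}$. Then $\tau$ has order $1/p$, so order $p$ sensors have a total effect of order one. Yet two or three clusters cannot contain both links, so they see the other inputs only through a term of order $p^{-1/2}$.

The next lemma uses the classical decoration transformations (Fisher 1959) to write a sensor as an Ising model.

**Lemma 5.** For each even $K\ge4$ there is a $\lambda_K\ne0$ with the following property. If $\lambda=\lambda_K$ and all $|t_{kl}|\le1/4$, then (3) is proportional to the sum, over auxiliary spins, of an Ising weight without external field. Moreover:

1. All nonzero couplings have absolute value in $[2/5,1]$. Each use of an input adds four to its degree, and all other spins have degree at most eight.
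2. The auxiliary spins form one group per cluster and one per link. Given the inputs and clusters, the groups are independent, with laws that do not involve the $t_{kl}$.
3. The law of the group of cluster $k$ depends only on $(w_k,b_k)$. The group of link $\{k,l\}$ is one spin, with conditional mean $\tanh(2)(b_{kl}+b_{lk})/2$.

### 4.4. The Sharp Resolution

**Theorem 2.** For each $r\ge2$ there are constants $\alpha_r>0$ and $B_0<\infty$ such that the following holds. Let $\gamma=1/2$ if $r\le3$, and let $\gamma\in(0,1/2)$ be arbitrary if $r\ge4$. For all large $p$ there are Ising models $P$ and $Q$ on $p$ spins, without external field, such that

1. their degrees are at most $\max(8,2r+2)$;
2. their nonzero couplings have absolute value in $[\alpha_r,B_0]$;
3. their graphs differ in exactly one edge;
4. $\Delta_r(P,Q)\le Cp^{-\gamma}$.

Only $C$ and the threshold for $p$ depend on $\gamma$.

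**Corollary 1.** Suppose that Assumption 1 holds, or that each $\pi_i$ is uniform on $\{\pm1\}$. Fix $d\ge\max(8,2r+2)$, $\alpha\le\alpha_r$ and $B\ge B_0$.

1. If $r\in\{2,3\}$, then $\rho_r(p)\asymp p^{-1/2}$, and
$$
\mathrm{err}_r(p,\epsilon)\asymp p\epsilon^2\qquad\text{for } Cp^{-1/2}\le\epsilon\le1 .
$$
2. If $r\ge4$, then $\rho_r(p)=p^{-1/2+o(1)}$. For each $\gamma\in(0,1/2)$,
$$
cp\epsilon^{1/\gamma}\le\mathrm{err}_r(p,\epsilon)\le Cp\epsilon^2\qquad\text{for } Cp^{-\gamma}\le\epsilon\le1 .
$$

Linear growth of the degree with $r$ is unavoidable. On finite state spaces, marginals whose order is a suitable multiple of $d$ determine the graph at an accuracy free of $p$ (Bresler, Mossel, and Sly 2013).

## 5. Application to the Additive Precision Operator

The grids of Section 4 have long-range correlations, so the norm of $\mathbf C$ grows with $p$. One might hope that the usual eigenvalue and sparsity conditions exclude the phenomenon. We now hide the long-range order from all bivariate marginals, using a local symmetry of the kind introduced by Wegner (1971).

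### 5.1. A Model With Hidden Order

Use four layers, $k=1,\dots,4$, and the following vertices.

- For $v\in\Lambda$, the vertex $(v,k)$ carries one spin $u_v^k$.
- For each grid edge $e=\{v,v'\}$, the vertex $(e,k)$ carries two spins $u_{ev}^k$ and $u_{ev'}^k$.
- A vertex $y$ carries spins $(y^1,y^3)$, and a vertex $y'$ carries spins $(y^2,y^4)$.

Give $u_v^k$ and $u_{ev}^k$ the *label* $(v,k)$, and give $y^k$ the label $(o,k)$. Let $\mathcal T$ consist of all products of two distinct spins with the same label, together with

$$
u^1_{ev}u^1_{ev'}u^2_{ev}u^2_{ev'}\quad\text{and}\quad u^3_{ev}u^3_{ev'}u^4_{ev}u^4_{ev'},\qquad e=\{v,v'\}. \tag{5}
$$

Each member of $\mathcal T$ is an interaction between two vertices, and so is $T_0=y^1y^2y^3y^4$. Put $N=|\Lambda^\circ|-1$ and

$$
\chi_v=u_v^1u_v^2u_v^3u_v^4,\qquad W=N^{-1}\sum_{v\in\Lambda^\circ\setminus\{o\}}\chi_v .
$$

Choose $\beta$ so that $\tanh^5(\beta-1)=\tanh\beta_0$, and define

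$$
\tilde Q\propto\exp\Big(\beta\sum_{T\in\mathcal T}T\Big),\qquad 
\tilde P\propto\tilde Q\,\exp\Big(hW+\xi_0T_0+\sum_{T\in\mathcal T}\xi_TT\Big).
$$

We choose the vector $\xi$ by an information projection (Csiszár 1975).

**Lemma 6.** There is an absolute constant $h>0$ such that, for all large $L$, some $\xi$ with $\|\xi\|_2<1$ and $\xi_0\le-c$ gives $\tilde P$ and $\tilde Q$ exactly the same bivariate marginals. Their univariate marginals are uniform.

It remains to produce $hW$ by pairwise interactions. At each $v\in\Lambda^\circ\setminus\{o\}$, use a sensor with $K=4$, $\lambda=1/2$ and inputs $u_v^1,\dots,u_v^4$. Each cluster is now a single vertex, so (3) is already pairwise. For signs $\zeta_v=\pm1$, set

$$
t_{12}=t_{34}=\zeta_v\delta,\qquad t_{kl}=1/4\ \text{ otherwise}.
$$

Choose $\delta\asymp N^{-1/2}$ so that $\tau=\tanh(h/N)$. To keep every edge strong, give cluster $k$ one more spin $b_k^*$, and include the factor $(1+b_1^*b_2^*/2)(1+b_3^*b_4^*/2)$.

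Let $P_\zeta$ be obtained from $\tilde P$ by replacing $e^{hW}$ with these sensors. Let $Q$ be obtained from $\tilde Q$ by attaching the same sensors with $\delta=0$. By Lemma 4, the marginals on the original vertices are $\tilde P$ and $\tilde Q$, whatever $\zeta$ is.

**Lemma 7.** Say that a pair $A$ of vertices is *attached to $v$* if it consists of two clusters at $v$, or of cluster $k$ at $v$ and a vertex carrying the label $(v,k)$. For such a pair, $f_A^Q\ge1/2$ and

$$
f_A^{P_\zeta}=f_A^Q+\zeta_vg_A+g_A',\qquad \|g_A\|_\infty\le CN^{-1/2},\quad\|g_A'\|_\infty\le CN^{-1},
$$

where $g_A$ and $g'_A$ do not depend on $\zeta$. Every other pair has the same law under $P_\zeta$ and $Q$, and this law is uniform if the pair contains a cluster.

### 5.2. Closeness in Operator Norm

**Theorem 3.** Under Assumption 1, there are absolute constants $\alpha_*,B_*,c,C$ such that, for all large $p$, some $P,Q\in\mathcal P_p(11,\alpha_*,B_*)$ with univariate marginals $\pi_i$ have the following properties.

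1. Their graphs differ in exactly one edge $\{y,y'\}$, which belongs to $\mathrm E(P)$.
2. Under both laws, $\mathbf C_{yy'}=0$ and $\boldsymbol\Theta_{yy'}=0$.
3. Under both laws, $cI\le\mathbf C\le CI$, the off-diagonal blocks of $\mathbf C$ have finite rank, and each row of $\mathbf C$ and of $\boldsymbol\Theta$ has at most $C$ nonzero blocks.
4. In operator norm,
$$
\|\mathbf C^P-\mathbf C^Q\|+\|\boldsymbol\Theta^P-\boldsymbol\Theta^Q\|\le Cp^{-1/2}.
$$

Thus consistency for $\boldsymbol\Theta$ in operator norm does not by itself guarantee recovery of the conditional independence graph in a growing network, however the estimate is processed. For uniformly bounded kernels, the additive covariance operators of $P$ and $Q$ are also within $O(p^{-1/2})$, because $\Sigma_{ij}=\Sigma_{ii}^{1/2}\mathbf C_{ij}\Sigma_{jj}^{1/2}$. This is the distance that Li and Solea (2018, Sec. 8) use to compare two groups. Their consistency theorems concern the additive graph at fixed $p$, and are unaffected.

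### 5.3. Separately Observed Pairs

Definition 2 allows the errors in the marginals to be adversarial. A polynomial dependence on $p$ remains when they are independent sampling errors.

**Theorem 4.** Suppose that Assumption 1 holds. For each pair $\{i,j\}$, observe $n$ independent draws of $(X^i,X^j)$, with independent samples for different pairs. If $p$ is large and $n\le cp^{1/2}$, then every estimator satisfies

$$
\sup_{P\in\mathcal P_p(11,\alpha_*,B_*)}\Pr\nolimits_P\{\hat{\mathrm E}\ne\mathrm E(P)\}\ge1/3 .
$$

The bound remains true when the supremum is restricted to laws with property 3 of Theorem 3.

The laws in the proof depend on at most four known spins per vertex. For such laws, order $\log p$ joint observations suffice (Klivans and Meka 2017). Joint observation therefore reduces the required sample size exponentially. By (1), sparse Gaussian models with bounded variances and precision entries have no such gap.

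## 6. Discussion

Bivariate marginals identify a pairwise graphical model, but in the classes considered here they do so only at accuracy $p^{-1/2}$. A guarantee that uses nothing but an error bound of order $n^{-1/2}$ on these marginals therefore needs $n$ of at least order $p$. With fewer observations, it must allow order $p/n$ wrong edges.

Two restrictions should be kept in mind. First, empirical bivariate marginals computed from one joint sample are sufficient statistics for model (2), and their errors are dependent in an informative way. Our lower bounds do not apply to an analysis that exploits this dependence. They apply to guarantees based on accuracy alone, and to all procedures when pairs are sampled separately. Second, the constructions use interactions strong enough to order a grid. Some condition of this kind is needed, in view of the results for weak interactions cited in Section 1.

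Two quantitative gaps remain. For $r\ge4$, we have found the exponent of $\rho_r(p)$ but not its exact order. For separately observed pairs with boundedly many spins per vertex, Theorem 1 and Hoeffding's inequality show that order $p\log p$ observations per pair suffice, whereas Theorem 4 requires only order $p^{1/2}$.

## Supplementary Materials: Proofs

**Proof of Lemma 1.** At most $|A|(D+1)$ potentials involve a given set $A$. Hence the conditional density of $X^A$ given the other variables is at least $\exp\{-2|A|(D+1)B\}$. In particular, $f_A^P\ge c_0=\exp\{-2(D+1)^2B\}$ when $|A|\le D+1$.

Let $\partial i$ be the neighborhood of $i$ in $\mathrm G$, and put $G_i=g_i+\sum_{j\in\partial i}g_{ij}$. Let $I$ be an independent set of $\mathrm G$. Given the variables outside $I$, those in $I$ are independent, and $g-\sum_{i\in I}G_i$ is constant. Therefore

$$
\operatorname{var}_P(g)\ge\sum_{i\in I}E_P\operatorname{var}_P(G_i\mid X^{\partial i})
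=\sum_{i\in I}\inf_\phi E_P\{G_i-\phi(X^{\partial i})\}^2 .
$$

Under $\pi$, the terms of $G_i$ are orthogonal to each other and to all functions of $X^{\partial i}$. So the $i$th infimum is at least $c_0(\|g_i\|^2+\sum_{j\in\partial i}\|g_{ij}\|^2)$. Partition the vertices into $D+1$ independent sets and average the resulting inequalities. $\square$

**Proof of Theorem 1.** Let $g_A$ be the potential of $Q$ minus that of $P$. Here $A$ ranges over the vertices and the edges of the union graph, so there are at most $(d+1)p$ terms. Put $g=\sum_Ag_A$ and $S^2=\sum_A\|g_A\|^2$.

For $0\le t\le1$, the law $P_t\propto e^{tg}P$ has degree at most $2d$ and potentials bounded by $B$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
cS^2\le\int_0^1\operatorname{var}_{P_t}(g)\,dt=E_Qg-E_Pg=\sum_A\langle g_A,f_A^Q-f_A^P\rangle\le S\sqrt{(d+1)p}\;\Delta_2(P,Q).
$$

Since $S^2\ge\alpha^2|\mathrm E(P)\triangle\mathrm E(Q)|$, the first claim follows. The bound on $\rho_r$ follows from $\Delta_r\ge\Delta_2$. For the last claim, report the graph of any member of the class whose marginals are within $\epsilon$ of $\hat f$. That member is within $2\epsilon$ of the truth. $\square$

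**Proof of Lemma 2.** Let $E^+$ denote the infinite-volume plus state, and let $m=E^+z_o$. For large $\beta_0$, we have $m>0$ and

$$
0\le E^+(z_vz_{v'})-m^2\le Ce^{-c|v-v'|}
$$

(Friedli and Velenik 2017, Chaps. 3 and 5). The Griffiths inequalities give $E_\mu(z_vz_{v'})\le E^+(z_vz_{v'})$, which proves the upper bound.

Call an edge *broken* if its spins disagree. For a set $\mathcal F$ of edges, let $\mu'$ be the model with these edges deleted. Then

$$
\mu(\text{all edges of }\mathcal F\text{ are broken})\le
\frac{e^{-\beta_0|\mathcal F|}}{E_{\mu'}\exp(\beta_0\sum_{\mathcal F}z_vz_{v'})}\le e^{-\beta_0|\mathcal F|},
$$

by the inequalities of Jensen and Griffiths.

Let $\mathcal O$ be the event that a circuit of unbroken edges in $\Lambda\setminus\Lambda^\circ$ surrounds $\Lambda^\circ$. If $\mathcal O$ fails, planar duality gives a self-avoiding dual path across the annulus that crosses only broken edges, and at least $L$ of them. Hence

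$$
\mu(\mathcal O^c)\le CL(3e^{-\beta_0})^L\le Ce^{-L}.
$$

On $\mathcal O$, let $s$ be the common spin on the outermost such circuit. Otherwise, let $s$ be the spin at a fixed corner. This function is odd. Whether a given circuit is the outermost one depends only on the spins on and outside it. Given these spins, the interior is an Ising model with constant boundary value $s$. By the Griffiths inequalities, the conditional expectations of $z_vs$ and $z_vz_{v'}$ are at least $m$ and $m^2$. Both lower bounds follow. $\square$

**Proof of Lemma 3.** We have

$$
\operatorname{Maj}(x)=\sum_{\sigma\in\{\pm1\}^q}\operatorname{Maj}(\sigma)\prod_a\frac{1+\sigma_ax_a}2 .
$$

If all $|x_a|\ge1$, this is at most $\prod_a|x_a|$ in absolute value. Thus $|F|,|F'|\le(4/m)^q$, and $|\theta FF'|\le1/2$.

Condition under $\nu$ on $y$, $y'$ and at most $r$ grids. The remaining grids are independent. By multilinearity, the conditional expectation of $F$ is obtained by replacing each unobserved $s_a/m_1$ with $y$. At least $r+1$ of the $2r+1$ arguments then equal $y$. As a multilinear function of the other arguments, $\operatorname{Maj}$ equals $y$ at all sign vectors, and hence identically.

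The same argument applies to $F'$, which is conditionally independent of $F$. So the conditional expectation of $1+\theta FF'$ is $1+\theta yy'$. This has mean one, and both remaining claims follow. $\square$

**Proof of Lemma 4.** Expand the product of the factors not in $\omega_R$. For $l\notin R$, the spin $b_{lk}$ occurs only in the factor of cluster $l$ and that of link $\{k,l\}$. A term survives averaging only if it uses both of these factors or neither. Any two clusters outside $R$ are linked, so a surviving term uses all the factors or none. These two terms are $\tau_R\chi_R$ and $1$. Dividing by the result for $R=\emptyset$ gives (4). $\square$

**Proof of Lemma 5.** For four spins,

$$
\log\cosh(x_1+x_2+x_3+x_4)=c_0+c_2\sum_{i<j}x_ix_j+c_4x_1x_2x_3x_4,
$$

where $c_2=\frac18\log\cosh4\approx0.413$ and $c_4=c_2-\frac12\log\cosh2\approx-0.249$. Join an auxiliary spin to the four spins with coupling $1$, and join the four to each other with coupling $-c_2$. Summing out the auxiliary spin gives a multiple of $1+\tanh(c_4)x_1x_2x_3x_4$.

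Form a chain of $(K-2)/2$ such units, with consecutive units sharing one new auxiliary spin. Summing out the shared spins gives a cluster factor on $K$ spins, with $\lambda_K=(\tanh c_4)^{(K-2)/2}$.

For a link, join one auxiliary spin to $b_{kl}$ and $b_{lk}$ with coupling $1$. Join these two spins directly with coupling $\operatorname{artanh}t_{kl}-\frac12\log\cosh2$, which lies in $[-1,-2/5]$. Summing out the auxiliary spin gives the link factor. Its conditional mean is $\tanh(b_{kl}+b_{lk})=\tanh(2)(b_{kl}+b_{lk})/2$.

A unit adds four to the degree of each of its spins, and a link adds two. No pair of spins receives two couplings. The three properties follow. $\square$

**Proof of Theorem 2.** *Step 1: the models.* By Lemma 3, $g=\log(1+\theta FF')$ is bounded by one. It is an even function of the phases, so

$$
g=g_\emptyset+\sum_{S\in\mathcal S}g_Ss_S,\qquad s_S=\prod_{a\in S}s_a,\quad |g_S|\le1,
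$$

where $\mathcal S$ is the family of nonempty even subsets of $\{1,\dots,2q\}$. Choose disjoint sets $\Lambda_S\subset\Lambda^\circ\setminus\{o\}$, $S\in\mathcal S$, of a common size $N\asymp L^2$.

Let $j=\lfloor r/2\rfloor$. Fix an integer $J\ge2r$ such that

$$
\frac{J-j+1}{2J-j+1}\ge\gamma .
$$

This is possible because the ratio equals $1/2$ when $j=1$, and tends to $1/2$ in general. Put

$$
K=2J+2,\qquad\kappa=N^{-1/(2J-j+1)},\qquad\delta=\kappa^{J-j+1}.
$$

Then $K\ge2q$, $\kappa^J\delta=1/N$, and $N^{-1/2}\le\delta\le N^{-\gamma}$.

For each $S$ and $v\in\Lambda_S$, take a sensor with $\lambda=\lambda_K$. Its inputs are the spins $z_v^a$, $a\in S$, and $(K-|S|)/2$ new spins, each used twice. We include these new spins in $\nu$, $P_0$ and $Q_*$ as independent fair spins, and call all spins of $\nu$ *base spins*.

Choose a perfect matching of the $K$ clusters. Give $J$ of its links strength $\kappa$, and give the last one strength $\eta_v$. All other links have strength $1/4$.

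To define $P$, attach the sensors to $P_0$ with every $\eta_v=0$. To define $Q$, attach them to $\nu$, with $\eta_v$ chosen so that

$$
\tau=\tanh\{g_S/(Nm^{|S|})\}.
$$

Then $|\eta_v|\le C/(N\kappa^J)=C\delta$. For large $L$, Lemma 5 turns both laws into Ising models without external field on order $N$ spins.

The graphs differ only in $\{y,y'\}$, whose coupling under $P$ is $\operatorname{artanh}\theta$. The spins $y$ and $y'$ have degree at most $2r+2$, and all others have degree at most eight. Claims 1–3 hold with $\alpha_r=\min(2/5,\theta)$ and $B_0=\beta_0$.

*Step 2: the base spins.* By Lemma 4, their law under $P$ is $P_0$. Under $Q$ it is $Q_0\propto e^G\nu$, where

$$
G=g_\emptyset+\sum_Sg_SM_S,\qquad M_S=\frac1{Nm^{|S|}}\sum_{v\in\Lambda_S}\prod_{a\in S}z_v^a .
$$

If the grids are independent with law $\mu$, Lemma 2 gives

$$
EM_S^2=\frac1{N^2}\sum_{v,v'\in\Lambda_S}\Big\{\frac{E_\mu (z_vz_{v'})}{m^2}\Big\}^{|S|}\le1+\frac CN,
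$$

$$
E(M_Ss_S)=\frac1N\sum_{v\in\Lambda_S}\Big\{\frac{E_\mu (z_vs)}m\Big\}^{|S|}\ge1-Ce^{-L}.
$$

Hence $E(M_S-s_S)^2\le C/N$. The law of the grids under $\nu$ has density at most $(3/2)^{2q}$ with respect to this product law. So $E_\nu|G-g|\le CN^{-1/2}$. Since $G$ and $g$ are uniformly bounded and $Q_*=e^g\nu$,

$$
\|Q_0-Q_*\|_{\mathrm{TV}}\le CN^{-1/2}. \tag{6}
$$

*Step 3: all marginals of order $r$.* Let $\sigma$ be a product of at most $r$ spins of the full model. First average out the auxiliary spins of the links. By Lemma 5, this replaces each by a linear combination of two cluster spins. Then average out the auxiliary groups of the clusters.

Both operations are the same under $P$ and $Q$. They express $E\sigma$ as a bounded combination of expectations of bounded functions. Each function involves $r_1$ base spins and the variables $(w_k,b_k)$ of $r_2$ clusters, with $r_1+r_2\le r$.

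Consider one such function, and let $R$ be the set of its clusters in one sensor. At most $j$ links of the matching lie inside $R$. If the link of strength $\eta_v$ is among them, then $|\tau_R|\le\kappa^{J-j+1}=\delta$. If it is not, then $|\tau_R|\le|\eta_v|\le C\delta$. Under either law, (4) therefore equals $\omega_R^0+O(\delta)$, where $\omega_R^0$ is $\omega_R$ with $\eta_v=0$. The only inputs in $\omega_R^0$ are $w_k$, $k\in R$.

Different sensors are independent given the base spins. So the conditional expectation of our function is $\phi+O(\delta)$, where $\phi$ is bounded, is the same under both laws, and depends on at most $r$ base spins. Lemma 3 gives $E_{P_0}\phi=E_{Q_*}\phi$. Together with (6), this yields

$$
|E_P\sigma-E_Q\sigma|\le C\delta .
$$

Parseval's identity now gives $\Delta_r(P,Q)\le CN^{-\gamma}$. For a given large $p$, take the largest $L$ that needs at most $p$ spins, and add isolated spins. Then $N\asymp p$. $\square$

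**Proof of Corollary 1.** The claims about $\rho_r$, and the upper bounds on $\mathrm{err}_r$, follow from Theorems 1 and 2.

For the lower bounds, take the pair of Theorem 2 on $p_0$ spins. Form $\lfloor p/p_0\rfloor$ independent copies of each model, and add isolated spins. The expectation of a character of order at most $r$ factors over at most $r$ copies. So the two product laws are within $Cp_0^{-\gamma}$ in $\Delta_r$.

Choose $p_0\asymp\epsilon^{-1/\gamma}$ large enough that Theorem 2 applies and this distance is at most $\epsilon$. In the stated range, $p_0\le p$. The marginals of the first product law are an admissible input $\hat f$ for both laws. Any rule therefore errs on at least $\lfloor p/p_0\rfloor/2\ge cp\epsilon^{1/\gamma}$ edges for one of them. $\square$

**Proof of Lemma 6.** *Step 1: the nonzero bivariate moments.* The *charge* of a character is the set of labels that occur in it an odd number of times. Let $\mathcal Z$ be the family of sets

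$$
(U\times\{1,2\})\cup(U'\times\{3,4\}),\qquad U,U'\subseteq\Lambda,\quad|U|\equiv|U'|\pmod 2 .
$$

It is closed under symmetric difference, and it contains the charges of all interaction terms of $\tilde P$ and $\tilde Q$. Expand either density as a product of factors $1+t\chi$. This shows that a character has mean zero unless its charge lies in $\mathcal Z$. Under $\tilde Q$, both $|U|$ and $|U'|$ must be even, so $E_{\tilde Q}T_0=0$.

A nonempty member of $\mathcal Z$ has at least four labels, and each vertex carries at most two. Hence the univariate marginals are uniform. A nonconstant character on two vertices with empty charge is a product of two spins with the same label. One with a nonempty charge in $\mathcal Z$ uses all four spins, and is either of the form (5) or equal to $T_0$. It therefore suffices to match the means of the members of $\mathcal T\cup\{T_0\}$.

*Step 2: matching the means.* Let $\mathbf T$ be the vector of these characters, minus their means under $\tilde Q$. Put

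$$
\Phi_h(\xi)=\log E_{\tilde Q}\exp(hW+\xi\cdot\mathbf T).
$$

The characters lie on distinct pairs of vertices, which form a graph of degree at most eleven. By Lemma 1 and Taylor's formula, $\Phi_0(\xi)\ge c_1$ when $\|\xi\|_2=1$, for an absolute constant $c_1>0$.

Take $h=c_1/3$. Since $|W|\le1$, we have $\Phi_h\ge c_1-h>h\ge\Phi_h(0)$ on the unit sphere. So $\Phi_h$ has a stationary point $\xi$ in the open unit ball. There $E_{\tilde P}\mathbf T=0$, as required.

*Step 3: the new edge is strong.* Let $P_1$ be $\tilde P$ with $\xi_0$ set to zero, and let $P_2$ be $P_1$ with $h$ set to zero. Since $E_{\tilde P}T_0=0$, we have $\tanh\xi_0=-E_{P_1}T_0$. All couplings of $P_2$ are at least $\beta-1>0$. Expanding $e^{hW}$ and using the Griffiths inequalities gives

$$
E_{P_1}T_0=\frac{E_{P_2}(T_0e^{hW})}{E_{P_2}e^{hW}}\ge he^{-h}E_{P_2}(T_0W).
$$

The right side can only decrease if we lower couplings. Keep only the terms $u_v^ku_{ev}^k$, $y^ku_o^k$ and (5), each with coupling $\beta-1$, and write $t=\tanh(\beta-1)$. Sum out the spins $u^k_{ev}$ and $y^k$. The fields $u^1u^2$ and $u^3u^4$ become independent Ising models with edge factors $1+t^5z_vz_{v'}$, so each has law $\mu$. By Lemma 2,

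$$
E_{P_2}(T_0\chi_v)\ge t^4\{E_\mu(z_oz_v)\}^2\ge c .
$$

Hence $\xi_0\le-c$. $\square$

**Proof of Lemma 7.** Pairs of original vertices are covered by Lemma 6. Given the original vertices, different sensors are independent. By (4), under $P_\zeta$ cluster $k$ at $v$ has conditional density

$$
1+u_v^k\bar b_k\,\frac{1/2+2\tau\chi_v}{1+\tau\chi_v}=1+u_v^k\bar b_k(a_0+a_1\chi_v).
$$

Here $a_0=1/2+O(1/N)$ and $a_1=O(1/N)$ do not depend on $\zeta$. Under $Q$, the same formula holds with $a_0=1/2$ and $a_1=0$.

So $\bar b_k$ is the only nonconstant character of the cluster with nonzero conditional mean, and modulo $\mathcal Z$ it acts as a spin with label $(v,k)$. Its product with a character of one vertex outside the sensor involves at most three labels. The product has mean zero unless that character is a single spin $u$ with label $(v,k)$. In that case the mean is $E(u_v^ku)/2+O(1/N)$, and $E(u_v^ku)$ is the same under both laws. This proves all claims for pairs that do not lie within one sensor, with $g_A=0$.

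For two clusters $k,l$ at $v$, formula (4) has the form

$$
(1+u_v^k\bar b_k/2)(1+u_v^l\bar b_l/2)\{1+\zeta_v\delta\phi+O(\delta^2)\},
$$

where $\phi$ is bounded and does not involve $\zeta$. Under $Q$, the expression in braces is one. The spins $u_v^k$ and $u_v^l$ are independent and fair under both laws, so the leading term averages to one. The spins $b^*$ contribute a common factor in $[1/2,3/2]$. The resulting density depends on $\zeta$ only through $\zeta_v$. Splitting its difference from $f_A^Q$ into odd and even parts in $\zeta_v$ gives $g_A$ and $g_A'$. $\square$

**Proof of Theorem 3.** Take $P=P_\zeta$ for any $\zeta$. Add isolated vertices as before, so that $N\asymp p$. The degrees are at most eleven, and all univariate marginals are uniform on the spins. Lemma 6 bounds the strengths of the original edges above and below. Every sensor edge contains a character with a fixed nonzero coefficient. This proves membership in the class and claim 1.

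The operator $\mathbf C-I$ vanishes on the orthogonal complement of the characters of single vertices. By Lemmas 6 and 7 and their proofs, the nonconstant characters split into mutually uncorrelated groups of bounded size:

- for each $v\ne o$, the single spins with a label $(v,k)$, together with the characters of any clusters at $v$;
- for each $k$, the single spins with label $(o,k)$;
- for each grid edge $e$, the four characters $u^k_{ev}u^k_{ev'}$;
- the characters $y^1y^3$ and $y^2y^4$, each alone, because $ET_0=0$.

Both $\mathbf C$ and its inverse are block diagonal with respect to these groups. No group meets both $y$ and $y'$. This gives claim 2, the rank and sparsity statements, and $\mathbf C\le CI$. Lemma 1 with all $g_{ij}=0$ gives $\mathbf C\ge cI$.

By Lemma 7, each row of $\mathbf C^P-\mathbf C^Q$ has boundedly many nonzero blocks, each of norm $O(N^{-1/2})$. The Schur test gives $\|\mathbf C^P-\mathbf C^Q\|\le Cp^{-1/2}$. The identity $\boldsymbol\Theta^P-\boldsymbol\Theta^Q=\boldsymbol\Theta^P(\mathbf C^Q-\mathbf C^P)\boldsymbol\Theta^Q$ completes claim 4. $\square$

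**Proof of Theorem 4.** We use the second moment method for mixtures (Ingster and Suslina 2003). Compare the data under $Q$ with the data under $P_\zeta$, where the $\zeta_v$ are independent fair signs. By Lemma 7, the likelihood ratio is

$$
\mathcal L=\prod_v(\mathcal L_v^{+}+\mathcal L_v^{-})/2,
$$

where $\mathcal L_v^\pm$ involves only the samples of the pairs attached to $v$. The factors are independent under $Q$. For signs $\sigma$ and $\sigma'$,

$$
E_Q(\mathcal L_v^\sigma\mathcal L_v^{\sigma'})=\prod_{A\text{ attached to }v}\Big\{1+\int\frac{(\sigma g_A+g_A')(\sigma'g_A+g_A')}{f_A^Q}\,d\pi_A\Big\}^n .
$$

This is at most $\exp[n\{\sigma\sigma'D_1+(\sigma+\sigma')D_2+D_3\}]$, where $|D_1|,|D_2|\le C/N$ and $|D_3|\le C/N^2$. By Hoeffding's lemma, its average over $\sigma$ and $\sigma'$ is at most $\exp(Cn^2/N^2)$. Multiplying over the $N$ sensors gives

$$
E_Q\mathcal L^2\le\exp(Cn^2/N).
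$$

If $n\le cp^{1/2}$ with $c$ small, the total variation distance between the two laws of the data is therefore at most $1/3$. Every $P_\zeta$ has the edge $\{y,y'\}$ and $Q$ does not. Thus the two error probabilities of any estimator sum to at least $2/3$. All the laws used have property 3 of Theorem 3, by the preceding proof. $\square$

## References

Anshu, A., Arunachalam, S., Kuwahara, T., and Soleimanifar, M. (2021), "Sample-Efficient Learning of Interacting Quantum Systems," *Nature Physics*, 17, 931–935.

Bento, J., and Montanari, A. (2011), "On the Trade-off Between Complexity and Correlation Decay in Structural Learning Algorithms," arXiv:1110.1769.

Bresler, G., Gamarnik, D., and Shah, D. (2014), "Hardness of Parameter Estimation in Graphical Models," *Advances in Neural Information Processing Systems*, 27.

Bresler, G., Mossel, E., and Sly, A. (2013), "Reconstruction of Markov Random Fields From Samples: Some Observations and Algorithms," *SIAM Journal on Computing*, 42, 563–578.

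Cai, T., Liu, W., and Luo, X. (2011), "A Constrained $\ell_1$ Minimization Approach to Sparse Precision Matrix Estimation," *Journal of the American Statistical Association*, 106, 594–607.

Cocco, S., and Monasson, R. (2012), "Adaptive Cluster Expansion for the Inverse Ising Problem: Convergence, Algorithm and Tests," *Journal of Statistical Physics*, 147, 252–314.

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *The Annals of Probability*, 3, 146–158.

Fisher, M. E. (1959), "Transformations of Ising Models," *Physical Review*, 113, 969–981.

Friedli, S., and Velenik, Y. (2017), *Statistical Mechanics of Lattice Systems*, Cambridge: Cambridge University Press.

Haah, J., Kothari, R., and Tang, E. (2022), "Optimal Learning of Quantum Hamiltonians From High-Temperature Gibbs States," *IEEE Symposium on Foundations of Computer Science*.

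Henderson, R. L. (1974), "A Uniqueness Theorem for Fluid Pair Correlation Functions," *Physics Letters A*, 49, 197–198.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Ishai, Y., Sahai, A., and Wagner, D. (2003), "Private Circuits: Securing Hardware Against Probing Attacks," *Advances in Cryptology (CRYPTO)*.

Klivans, A., and Meka, R. (2017), "Learning Graphical Models Using Multiplicative Weights," *IEEE Symposium on Foundations of Computer Science*.

Lee, K.-Y., Li, L., Li, B., and Zhao, H. (2023), "Nonparametric Functional Graphical Modeling Through Functional Additive Regression Operator," *Journal of the American Statistical Association*, 118.

Li, B., Chun, H., and Zhao, H. (2014), "On an Additive Semigraphoid Model for Statistical Networks With Application to Pathway Analysis," *Journal of the American Statistical Association*, 109, 1188–1204.

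Li, B., and Solea, E. (2018), "A Nonparametric Graphical Model for Functional Data With Application to Brain Networks Based on fMRI," *Journal of the American Statistical Association*, 113, 1637–1655.

Loh, P.-L., and Wainwright, M. J. (2013), "Structure Estimation for Discrete Graphical Models: Generalized Covariance Matrices and Their Inverses," *The Annals of Statistics*, 41, 3022–3049.

Montanari, A. (2015), "Computational Implications of Reducing Data to Sufficient Statistics," *Electronic Journal of Statistics*, 9, 2370–2390.

Santhanam, N. P., and Wainwright, M. J. (2012), "Information-Theoretic Limits of Selecting Binary Graphical Models in High Dimensions," *IEEE Transactions on Information Theory*, 58, 4117–4134.

Sly, A. (2010), "Computational Transition at the Uniqueness Threshold," *IEEE Symposium on Foundations of Computer Science*.

Tao, J., Li, B., and Xue, L. (2021), "An Additive Graphical Model for Discrete Data," arXiv:2112.14674.

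Tseitin, G. S. (1968), "On the Complexity of Derivation in Propositional Calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

Wegner, F. J. (1971), "Duality in Generalized Ising Models and Phase Transitions Without Local Order Parameters," *Journal of Mathematical Physics*, 12, 2259–2272.
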